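# Triadic-OCD Revisited: A Short Proof of Its Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Triadic-OCD, due to Huang, Yang, Zhu and Chen, is an asynchronous primal–dual method for online change detection under parameter uncertainty. Its main theorem states that $O(\epsilon^{-2})$ iterations bring the squared gradient of the Lagrangian below $\epsilon$. We give a short, self-contained proof for the same algorithm, step-size rule and bound. The proof rests on one inequality for a single scalar multiplier, which handles asynchrony, clipping and decreasing regularization together. For the projected gradient, it needs only bounded iterates. The original lower bound on the movement of the consensus variable is used only to pass to the unprojected gradient, where it cannot be dropped.

## 1. Introduction

An online change detector for a smart grid or a communication network must often work with an inexact system matrix. Each update of its test statistic is then a robust optimization problem. Triadic-OCD [1] solves this problem with cutting planes and a regularized primal–dual iteration, in which a master proceeds without waiting for every worker.

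The main result of [1] is the complexity bound in its Theorem 6.4. The proof occupies most of the appendix. It follows successive differences of four families of multipliers and corrects the Lagrangian by four auxiliary sequences. We follow instead how far each multiplier is from maximizing the regularized Lagrangian. Our contributions are the following.

- **One scalar inequality.** All multipliers are treated by the same lemma about a concave parabola on an interval. Adding it to the gradient descent inequality cancels the primal–dual coupling. No second differences, cubic Taylor bounds or auxiliary step sizes are needed.
- **Asynchrony as a geometric series.** An update contracts a multiplier's optimality gap, and an idle step omits the contraction. Delays of length $\tau$ therefore multiply a geometric sum by $\tau$.
- **Fewer assumptions and explicit constants.** We do not use the assumed upper bound on the movement of the consensus variable. Our constants also stay bounded as the primal step sizes shrink with $\epsilon$.

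## 2. Related Work

Xu, Zhang, Xu and Lan [2] analyze alternating gradient projection with decreasing dual regularization, using a potential built from dual increments. Jiao et al. [3] bring this regularization to an asynchronous cutting-plane method, and the proof in [1] belongs to the same line. We know of no other proof of the theorem in [1].

A second line of work uses the maximum of the objective over the dual variable, as in Lin, Jin and Jordan [4]. Yang, Kiyavash and He [5] combine this maximum with the gap between the maximum and the current value. Closest to our argument, Li, Nagarajan, Pan and Zhang [6] apply such a potential to synchronous descent–ascent with dual regularization, and state their complexity bounds for a constant regularizer. The idea of tracking the maximum and the gap comes from these papers. Summing over windows of bounded delay is standard in asynchronous optimization [7].

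The methods in [4–6] update every dual coordinate at every step. In Triadic-OCD, a constraint value can keep moving while its multiplier is idle. What we add is Lemma A.3, a summed inequality that remains valid in this situation. No result from these papers is used without proof.

## 3. Problem Statement

Triadic-OCD replaces its robust constraints by at most $P$ cuts $b_s^\top x+\kappa_s\le0$. The cuts are fixed from iteration $k_0=K_1+1$ on, and the way they are generated plays no role here. As in [1], we regard their coefficients as problem data: $\nu\ge\sum_s\|b_s\|^2$ and $\bar\kappa\ge\max_s|\kappa_s|$ are constants.

The workers own disjoint blocks of $M$ coordinates. Stacking the blocks gives the primal variable $z=(\mu,r,p,q,x)$, where $\mu,r,p,x\in\mathbb R^M$ and $q$ has one entry per cut. Given an observation $y$ and a bound $\rho>0$, the problem is to minimize $f(z)=\|\mu\|^2-2y^\top\mu$ subject to $h(z)=0$, where

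$$
\begin{aligned}
h_\lambda&=-\mu-\rho\mathbf 1+r\circ r, & h_\alpha&=\mu-\rho\mathbf 1+p\circ p,\\
h_\beta&=\mu-x, & h_\gamma&=(b_s^\top x+\kappa_s+q_s^2)_s .
\end{aligned}
$$

Here $\circ$ is the entrywise product. With multipliers $u=(\lambda,\alpha,\beta,\gamma)$, the Lagrangian is

$$L_p(z,u)=f(z)+u^\top h(z).$$

We index primal coordinates by $i$ and dual coordinates by $j$. Each coordinate inherits the parameters of its family, so $\eta_j=\eta_\lambda$ for a coordinate of $\lambda$, for example.

## 4. Asynchronous Distributed Method

The coordinates of $x,q,\gamma$ are active at every step. A worker's blocks of $\mu,r,p,\lambda,\alpha,\beta$ are active when the worker is, which happens at least once in any $\tau$ consecutive steps. At step $k$, inactive coordinates keep their values and active ones are updated by

$$z_i^{k+1}=z_i^k-\eta_i\,\partial_iL_p(z^k,u^k),\tag{1}$$

$$u_j^{k+1}=\Pi_{U_j}\big(u_j^k+\eta_j(h_j(z^{k+1})-c_j^ku_j^k)\big).\tag{2}$$

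Here $\Pi$ denotes projection, and multipliers are initialized in $U_j$. The algorithm of [1] clips every multiplier, so $U_j=[0,\infty)$. We also allow $U_j=\mathbb R$.

The updates (24)–(32) of [1] are written sequentially and with stale arguments, but they coincide with (1)–(2). Indeed,

$$
\begin{gathered}
\nabla_\mu L_p=2(\mu-y)-\lambda+\alpha+\beta,\qquad \nabla_xL_p=-\beta+\textstyle\sum_s\gamma_sb_s,\\
\nabla_rL_p=2\lambda\circ r,\qquad\nabla_pL_p=2\alpha\circ p,\qquad\nabla_qL_p=2\gamma\circ q.
\end{gathered}\tag{3}
$$

No primal partial derivative involves another primal coordinate, and no dual update involves another multiplier. The order within each group is therefore irrelevant. Moreover, as noted in [1], a worker's gradient depends only on its own blocks, so it is constant while the worker is idle.

## 5. Theoretical Analysis

**Definition 5.1.** Let $\nabla G^k$ be the full gradient of $L_p$ at $(z^k,u^k)$, and put $K(\epsilon)=\min\{k:\|\nabla G^k\|^2\le\epsilon\}$. The *projected gradient* $R^k$ has the same primal entries as $\nabla G^k$, and dual entries

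$$R_j^k=\eta_j^{-1}\big(\Pi_{U_j}(u_j^k+\eta_jh_j(z^k))-u_j^k\big).$$

Up to signs, $R^k$ is the stationarity gap of [2]. Without clipping, it equals $\nabla G^k$.

**Assumption 5.2.**

- **(a)** The entries of $\mu,r,p,q,\lambda,\alpha,\beta,\gamma$ stay bounded in absolute value by positive constants $w_\mu,\dots,w_\gamma$.
- **(b)** There is a constant $\vartheta>0$ such that $\|x^{k+1}-x^k\|^2\ge\vartheta$ for $k<K(\epsilon)$.

This is Assumption 6.3 of [1] without its upper bound on $\|x^k-x^{k-\tau}\|$. By (a) and (3), we have $\|\nabla_xL_p\|\le\Gamma:=\sqrt M\,w_\beta+\sqrt{P\nu}\,w_\gamma$ along the run.

We use the parameters of [1, (33)]. The dual step sizes and $\xi$ are positive constants, and

$$c_j^k=\frac1{\eta_j(k+1)^{1/4}}\ge\underline c_j,\qquad A_j:=\frac{\xi}{\eta_j\underline c_j^{\,2}},\tag{4}$$

$$
\begin{gathered}
\eta_\mu^{-1}=8(A_\lambda+A_\alpha+A_\beta),\qquad\eta_x^{-1}=8(A_\beta+\nu A_\gamma),\\
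\eta_r^{-1}=32w_r^2A_\lambda,\qquad\eta_p^{-1}=32w_p^2A_\alpha,\qquad\eta_q^{-1}=32w_q^2A_\gamma.
\end{gathered}\tag{5}
$$

A positive *floor* $\underline c_j$ can satisfy (4) only over a finite horizon $k<T$. The floors must therefore be chosen according to the target accuracy, as they are in [3]. Put

$$W=\frac{Mw_\lambda^2}{\eta_\lambda^2}+\frac{Mw_\alpha^2}{\eta_\alpha^2}+\frac{Mw_\beta^2}{\eta_\beta^2}+\frac{Pw_\gamma^2}{\eta_\gamma^2}.$$

**Theorem 5.3 (Iteration complexity).** *Let Assumption 5.2(a) hold. There are constants $\xi_0,d>0$, independent of $\epsilon,T,\tau,\xi,\vartheta$ and the floors, with the following property. Let $0<\epsilon\le1$, and run the method for $T$ steps with parameters (4)–(5). Suppose that, for some $\bar\xi$ and all $j$,*

$$\xi_0+5\tau\le\xi\Big(\frac{c_j^{T-1}}{\underline c_j}\Big)^2\le\bar\xi,\qquad\sqrt T\ge\frac{4W+d\bar\xi\tau}{\epsilon}+\sqrt{K_1+2}.\tag{6}$$

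1. *Some $k$ with $K_1<k<T$ satisfies $\|R^k\|^2\le\epsilon$.*
2. *If Assumption 5.2(b) also holds and $T>\epsilon/(64\eta_\beta^2\vartheta)$, then $K(\epsilon)<T$.*

The proof is in Appendix A. The bound of [1] follows by substitution.

**Corollary 5.4 (Theorem 6.4 of [1]).** *Let Assumption 5.2 hold, let $\xi>0$ be arbitrary, and let $0<\epsilon\le1$. Put $\bar\xi=\max\{\xi,\xi_0+5\tau\}$, take the least $T$ allowed by (6) and part 2, and set $\underline c_j=(\xi/\bar\xi)^{1/2}c_j^{T-1}$. Then, for constants $d_7,d_8,d_9,k_d$,*

$$K(\epsilon)=O\left(\max\left\{\frac{16W^2}{\epsilon^2},\ \Big(\frac{d_9(d_7+k_d\tau)(\tau-1)d_8}{\epsilon}+\sqrt{K_1+2}\Big)^2\right\}\right).\tag{7}$$

*Proof.* These floors satisfy (4) for $k<T$, and they satisfy (6). Hence

$$K(\epsilon)\le T-1\le4\max\left\{\frac{16W^2}{\epsilon^2},\Big(\frac{d\bar\xi\tau}{\epsilon}+\sqrt{K_1+2}\Big)^2\right\}+\frac{\epsilon}{64\eta_\beta^2\vartheta}.$$

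The last term is bounded by a constant. Take $d_7=\xi+\xi_0$, $k_d=5$, $d_8=d$ and $d_9=2$. For $\tau\ge2$, use $\tau\le2(\tau-1)$. For $\tau=1$, the term $d\bar\xi/\epsilon$ is a constant multiple of $W/\epsilon$. ∎

**Remark 5.5 (All other parameter values).** The constant $d_8$ of [1] depends on the floors through $\eta_\mu^{-2}$. If constants may depend on the floors or on $\vartheta$, then (7) holds for every $\epsilon>0$, every $\xi>0$ and all floors satisfying (4) for $k<K(\epsilon)$. Indeed, when $K(\epsilon)\ge1$, applying (4), (5) and Assumption 5.2 in turn gives

$$K(\epsilon)\le(\eta_\beta\underline c_\beta)^{-4}\le(8\xi\eta_\beta\eta_x)^{-2}\le\frac{\Gamma^2}{64\xi^2\eta_\beta^2\vartheta}.$$

This covers the remaining cases of the printed statement, but only because its hypotheses limit the length of the run. Theorem 5.3 makes no use of this observation.

**Remark 5.6 (The role of Assumption 5.2(b)).** Take $y=0$ and no cuts, and start every variable at zero. With clipping, the iterates never move, and $\|\nabla G^k\|^2=2M\rho^2$ for all $k$, although $R^k=0$. Thus (b) cannot be deleted from a bound on $K(\epsilon)$ for the clipped method. Without clipping, part 1 of Theorem 5.3 already gives $K(\epsilon)<T$.

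## 6. Conclusion

The iteration complexity of Triadic-OCD follows from gradient descent in the primal variables and one scalar inequality for the multipliers. The primal steps enlarge the dual gaps, the dual steps contract them, and the step sizes (5) make the contraction dominate. Boundedness of the iterates remains an assumption, as it is in [1].

## Appendix A. Complete Proof of Theorem 5.3

We fix notation, prove one lemma on the primal steps and two on a single multiplier, and then add the estimates.

Unless stated otherwise, sums over $k$ run over $k_0\le k<T$. Write $\Delta z^k=z^{k+1}-z^k$ and $\Delta h^k=h(z^{k+1})-h(z^k)$, and put

$$S=\sum_k\sum_i\frac{(\Delta z_i^k)^2}{\eta_i},\qquad\delta=T^{-1/4},\qquad\theta=\frac{\delta}{2\tau}.$$

Let $\sigma_-$ and $\sigma_+$ be the least and greatest of the five right-hand sides in (5) when each $A_j$ is replaced by $\eta_j$. Set $\ell=2\max\{1,w_\lambda,w_\alpha,w_\gamma\}$ and $\xi_0=\ell/\sigma_-$. Since $A_j=\xi(c_j^{T-1}/\underline c_j)^2\eta_j\sqrt T$, condition (6) gives

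$$A_j\ge5\tau\eta_j\sqrt T,\qquad\ell\le\eta_i^{-1}\le\sigma_+\bar\xi\sqrt T.\tag{8}$$

In particular, $\|x^{k_0}\|\le\|x^0\|+k_0\Gamma$. Hence $|h_j(z^{k_0})|\le H$ for a constant $H$ that depends only on $x^0$, $K_1$, the problem data and the bounds $w$.

**Definition A.1.** Put $\bar w_j=w_j+\eta_j$ and $I_j=U_j\cap[-\bar w_j,\bar w_j]$. For $k_0\le k\le T$, define

$$\phi_j^k(t)=h_j(z^k)\,t-\tfrac12c_j^{k-1}t^2,\qquad m_j^k=\max_{t\in I_j}\phi_j^k(t),\qquad D_j^k=m_j^k-\phi_j^k(u_j^k).$$

Both the maximum $m_j^k$ and the gap $D_j^k$ are nonnegative, because $I_j$ contains $0$ and $u_j^k$. Also, $\delta\le\eta_jc_j^{k-1}\le1$.

**Lemma A.2 (Primal steps).** *With $C_0=(\sqrt M\,w_\mu+\|y\|)^2$,*

$$\tfrac12S\le C_0-\sum_k(u^k)^\top\Delta h^k,\tag{9}$$

$$\sum_k\sum_jA_j(\Delta h_j^k)^2\le\tfrac14S,\tag{10}$$

$$\sum_{k=k_0}^{T-\tau}\|\nabla_zL_p(z^k,u^k)\|^2\le\tau\sigma_+\bar\xi\sqrt T\,S.\tag{11}$$

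*Proof.* By (3), $L_p(\cdot,u^k)$ is a sum of univariate quadratics with second derivatives at most $\ell\le1/\eta_i$. So (1) gives

$$f(z^{k+1})-f(z^k)+(u^k)^\top\Delta h^k\le-\tfrac12\sum_i(\Delta z_i^k)^2/\eta_i.$$

Summing proves (9), since $f(z^{k_0})-f(z^T)\le\|\mu^{k_0}-y\|^2\le C_0$.

At each step, the inequality $(a+b)^2\le2a^2+2b^2$ gives

$$
\begin{aligned}
\|\Delta h_\lambda\|^2&\le2\|\Delta\mu\|^2+8w_r^2\|\Delta r\|^2, &\|\Delta h_\alpha\|^2&\le2\|\Delta\mu\|^2+8w_p^2\|\Delta p\|^2,\\
\|\Delta h_\beta\|^2&\le2\|\Delta\mu\|^2+2\|\Delta x\|^2, &\|\Delta h_\gamma\|^2&\le2\nu\|\Delta x\|^2+8w_q^2\|\Delta q\|^2.
\end{aligned}
$$

Multiply these by $A_\lambda,A_\alpha,A_\beta,A_\gamma$, add, and compare with (5) to obtain (10).

Finally, $\partial_iL_p$ is constant while coordinate $i$ is idle. Its value at time $k$ is therefore $-\Delta z_i^n/\eta_i$, where $n\in[k,k+\tau-1]$ is the next active step. Each $n$ serves at most $\tau$ values of $k$, so (8) gives (11). ∎

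**Lemma A.3 (One multiplier).** *For every $j$, with $C_j=5H\bar w_j+3\bar w_j^2/\eta_j$,*

$$\theta\sum_kD_j^k-\sum_ku_j^k\Delta h_j^k\le C_j+A_j\sum_k(\Delta h_j^k)^2.$$

*Proof.* Drop the index $j$. Let $v^k$ maximize $\phi^k$ on $I$, and put $c=\delta/\eta$.

*Step 1: the change in the maximum.* For $t\in I$, the definition, strong concavity and Young's inequality give, respectively,

$$
\begin{aligned}
\phi^{k+1}(t)&=\phi^k(t)+t\,\Delta h^k+\tfrac12(c^{k-1}-c^k)t^2,\\
\phi^k(t)&\le m^k-\tfrac c2(t-v^k)^2,\\
(t-u^k)\Delta h^k&\le\tfrac c2(t-v^k)^2+\tfrac{\theta c}2(v^k-u^k)^2+\tfrac{1+1/\theta}{2c}(\Delta h^k)^2.
\end{aligned}
$$

The second line at $t=u^k$ shows that $\frac c2(v^k-u^k)^2\le D^k$. By (8), we have $\frac{1+1/\theta}{2c}\le\frac32\tau\eta\sqrt T\le A/3$. Adding the three lines and maximizing over $t$ yields

$$m^{k+1}\le m^k+u^k\Delta h^k+\theta D^k+a^k,\tag{12}$$

where

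$$a^k=\tfrac A3(\Delta h^k)^2+\tfrac12(c^{k-1}-c^k)\bar w^2\ge0.$$

*Step 2: the sum of the gaps.* Since $\phi^{k+1}(u^k)\ge\phi^k(u^k)+u^k\Delta h^k$, inequality (12) bounds the gap just before the dual update:

$$m^{k+1}-\phi^{k+1}(u^k)\le D^k+\theta D^k+a^k.$$

Suppose the multiplier is active. The result of (2) lies in $I$, so the projection may be taken onto $I$. With $s=\eta c^k\in[\delta,1]$ and $t^*=h(z^{k+1})/c^k$, we then have

$$u^{k+1}=\Pi_I\big((1-s)u^k+st^*\big),\qquad v^{k+1}=\Pi_I(t^*).$$

Thus the update covers at least a fraction $\delta$ of the way from $u^k$ to $v^{k+1}$ and does not overshoot. By concavity, it multiplies the gap by at most $1-\delta$. Consequently,

$$D^{k+1}\le\pi_k\,(D^k+\theta D^k+a^k),$$

where $\pi_k=1-\delta$ at active steps and $\pi_k=1$ at idle steps.

Any $n$ consecutive factors $\pi_k$ have product at most $(1-\delta)^{\lfloor n/\tau\rfloor}$, and

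$$\sum_{n\ge0}(1-\delta)^{\lfloor n/\tau\rfloor}=\frac\tau\delta=\frac1{2\theta}.$$

Unroll the recursion, treating $\theta D^k+a^k$ as the input at step $k$. This gives $2\theta\sum_kD^k\le D^{k_0}+\sum_k(\theta D^k+a^k)$, that is,

$$\theta\sum_kD^k\le D^{k_0}+\sum_ka^k.\tag{13}$$

*Step 3: summation.* Sum (12), use $m^T\ge0$, and apply (13):

$$\theta\sum_kD^k-\sum_ku^k\Delta h^k\le m^{k_0}+2\theta\sum_kD^k+\sum_ka^k\le m^{k_0}+2D^{k_0}+3\sum_ka^k.$$

Here $m^{k_0}\le H\bar w$ and $D^{k_0}\le2H\bar w+\bar w^2/(2\eta)$. The differences $c^{k-1}-c^k$ sum to at most $1/\eta$. These bounds prove the lemma. ∎

**Lemma A.4 (The gap bounds the projected gradient).** *For every $j$ and $k_0\le k<T$,*

$$\min\{1,(R_j^k)^2\}\le\frac{4D_j^k}{\eta_j}+\frac{2w_j^2}{\eta_j^2\sqrt k}.$$

*Proof.* Drop $j$, and put $g=(\phi^k)'(u^k)$ and $t=\Pi_I(u^k+\eta g)$. The projection satisfies $g(t-u^k)\ge(t-u^k)^2/\eta$. Since $c^{k-1}\le1/\eta$,

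$$D^k\ge\phi^k(t)-\phi^k(u^k)\ge\frac{(t-u^k)^2}{2\eta}.$$

If $t\ne\Pi_U(u^k+\eta g)$, then $|t|=\bar w$, so $|t-u^k|\ge\eta$ and $2D^k/\eta\ge1$. Otherwise, since $g=h(z^k)-c^{k-1}u^k$ and projection is nonexpansive,

$$|R^k|\le\frac{|t-u^k|}{\eta}+c^{k-1}w\le\sqrt{\frac{2D^k}\eta}+\frac{w}{\eta k^{1/4}}.$$

The claim follows in both cases. ∎

**Proof of Theorem 5.3.** Put $C=C_0+\sum_jC_j$. Sum Lemma A.3 over $j$ and add (9). The terms $(u^k)^\top\Delta h^k$ cancel, and (10) leaves

$$\tfrac14S+\theta\sum_k\sum_jD_j^k\le C.$$

Now apply (11) and Lemma A.4. Bound each of the last $\tau-1$ terms below by $1$, and use $\sum_kk^{-1/2}\le2\sqrt T$:

$$
\begin{aligned}
\sum_k\min\{1,\|R^k\|^2\}
&\le\tau+4C\tau\sigma_+\bar\xi\sqrt T+\frac{8C\tau T^{1/4}}{\min_j\eta_j}+4W\sqrt T\\
&\le(d\bar\xi\tau+4W)\sqrt T,
\end{aligned}
$$

where $d=1+4C\sigma_++8C/\min_j\eta_j$. By (6), the number of terms is

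$$T-k_0\ge\sqrt T\,(\sqrt T-\sqrt{k_0})>(d\bar\xi\tau+4W)\sqrt T/\epsilon.$$

Some term is therefore smaller than $\epsilon\le1$, which proves part 1.

For part 2, take $k$ from part 1. If $k<K(\epsilon)$, then Assumption 5.2(b), (5) and (8) give

$$\|R^k\|^2\ge\|\nabla_xL_p(z^k,u^k)\|^2=\frac{\|x^{k+1}-x^k\|^2}{\eta_x^2}\ge64\eta_\beta^2T\vartheta>\epsilon,$$

a contradiction. Hence $K(\epsilon)\le k<T$. ∎
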